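# Subsampling Graphs Faster Than Any Power Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a subsample of graph data, chosen with no knowledge of the model, be much more accurate than a random one? A random sample of size $k$ has error of order $k^{-1/2}$. We show that for graph neural networks (GNNs) with analytic activations, such as tanh or GELU, the optimal error decays faster than every power of $k$, and we find the exact order of its exponent. For $L\ge2$ message-passing layers, $p$-dimensional features and bounded weight norms, the optimal error is

$$k^{-\Theta\left((\log^{(L+1)}k)^{1/p}\right)}\ \text{ when } k \text{ graphs are kept},\qquad k^{-\Theta\left((\log^{(L)}k)^{1/p}\right)}\ \text{ when } k \text{ nodes are kept},$$

where $\log^{(j)}$ is the $j$-fold logarithm. The constants do not depend on the width of the network or on the number or size of the graphs. Our algorithms need no information about the model, not even its depth. For regression they also need no labels: labeling $\epsilon^{-o(1)}$ graphs gives loss at most $(1+o(1))\,\mathrm{OPT}+\epsilon$. The lower bounds hold even for synthetic graphs. In contrast, for ReLU networks no graph subsampling method improves on random sampling by more than logarithmic factors in the worst case.

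## 1 Introduction

Training a GNN on a small part of a graph dataset saves labels, storage and computation. Jain, Jegelka, Karmarkar, Ruiz and Vitercik (2025) argued that this part should be chosen at the start of model development. The choice should therefore be *model-agnostic* and, where possible, *label-agnostic*. They posed two problems: keeping $k$ graphs of a dataset, and keeping $k$ nodes of a graph. Existing methods are of three kinds.

**Random sampling.** This is model-agnostic, but its error has order $k^{-1/2}$ even for a single network.

**Distance-based selection.** Jain et al. bound the error by the tree mover's distance (TMD) of Chuang and Jegelka (2022) between the data and the subsample. Their bound gives no rate in $k$, and random sampling is the runner-up in both of their experiments.

**Condensation.** Gradient matching (Jin et al., 2022) synthesizes small graphs, but it needs a model and labels.

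This leaves a basic question open: *how fast can the error of a model-agnostic subsample decrease with its size?*

There is reason to expect a slow rate. A graph is not a point in a space of fixed dimension. Even with scalar features, a GNN sees it as a distribution over distributions over distributions, and so on. The subsample must also serve networks with far more than $k$ parameters.

### 1.1 Our Contributions

We answer the question for analytic GNNs. Write

$$\lambda_j(k)=(\log^{(j)}k)^{1/p},$$

which tends to infinity with $k$. All results are asymptotic in $k$, with the depth, feature dimension and norm bounds fixed.

**Graph subsampling.** Every dataset has a weighted subset of $k$ graphs that reproduces the average output of all analytic $L$-layer GNNs within $k^{-c\lambda_{L+1}(k)}$ (Theorem 3.3). A label-agnostic variant gives a training guarantee for arbitrary real labels (Theorem 3.5). Superpolynomial decay extends to higher-order and attention models (Theorem 3.6).

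**Node subsampling.** Every graph, sparse or dense, has a reweighted subgraph on at most $k$ nodes that reproduces the output of all these GNNs within $k^{-c\lambda_L(k)}$. It is found deterministically with $O(k(|V|+|E|))$ arithmetic operations (Theorem 4.1).

**Optimality.** The three rates for GNNs are optimal up to the constant $c$ (Theorem 5.1). For ReLU networks, the worst-case error of any $k$ weighted graphs is $\Omega(k^{-1/2}/\log^4k)$ (Theorem 5.2). Hence no argument that uses only Lipschitz constants, as TMD bounds do, can give our rates.

**Technical approach.** We replace closeness in TMD by exact agreement of small tree counts. Agreement on trees of size at most $r$ forces GNN outputs to agree within $e^{-\Omega(r)}$. A network of bounded depth sees only trees of bounded height, and there are only $e^{o(r)}$ of these. For the lower bounds, we construct graphs on which comparably many statistics vary independently.

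### 1.2 Related Work

**Sampling guarantees for GNNs.** Sato et al. (2022) approximate a node embedding of one fixed network with $\tilde O(\epsilon^{-2L})$ neighbor queries. Levie (2023) obtains error $O(1/\sqrt{\log k})$ for Lipschitz networks on dense graphs. Levin and Chandrasekaran (2026) study sampling for functions on inputs of varying size, including GNNs. Gupta et al. (2026) call for condensation methods that are independent of the architecture.

**Moment matching.** Reducing a measure while preserving its moments goes back to Tchakaloff (1957). Litterer and Lyons (2012) apply the reduction repeatedly in cubature on Wiener space. The closest work to ours is by Wang et al. (2026). They compress datasets in $\mathbb R^m$ to polylogarithmic size for analytic objectives, with optimal exponent $m$. Their theorem needs a fixed dimension $m$, so it does not cover graphs of unbounded size. Cohen and DeVore (2016) show that a holomorphic map nearly preserves polynomial decay of Kolmogorov widths. We need a finer scale of rates, uniformly over a class of maps.

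**Tree expansions.** Tree homomorphism counts characterize color refinement (Dvořák, 2010; Dell et al., 2018), and Taylor series indexed by trees are classical (Butcher, 1963). Our continuation argument follows the interpolation method of Barvinok (2016). Our counting lemma is a decorated version of the enumeration by Pach et al. (2013). The label-agnostic sampler uses leverage scores (Drineas et al., 2006). The lower bounds use two known devices: squaring a function that vanishes on the sample, from quadrature theory, and a rank bound of the kind used by Alon (2009).

## 2 Notation and Background

**Notation.** A graph $G=(V,A,\pi,f)$ consists of nodes $V$, a nonnegative aggregation matrix $A$ with row sums at most $1$, a probability vector $\pi$ of readout weights, and features $f_v\in[-1,1]^p$, where $p\ge1$. Its edge set $E$ is the support of $A$. This covers mean aggregation, and sum aggregation scaled by the maximum degree or by $|V|$. A *reweighted subgraph* keeps some nodes and edges and the original features, but may change $A$ and $\pi$.

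**Message-passing GNNs.** An $L$-layer GNN has an encoder $\phi_0$, layers $\phi_1,\dots,\phi_L$ and a readout $\phi_{L+1}$, where $\phi_\ell$ takes values in $\mathbb R^{d_\ell}$:

$$z_v^{(0)}=\phi_0(f_v),\qquad z_v^{(\ell)}=\phi_\ell\Big(z_v^{(\ell-1)},\sum_uA_{vu}z_u^{(\ell-1)}\Big),\qquad h(G)=\phi_{L+1}\Big(\sum_v\pi_vz_v^{(L)}\Big).$$

**Definition 2.1 (Analytic GNNs).** Let $B\ge1\ge\rho>0$. A GNN belongs to $\mathcal H_L(B,\rho)$ if there are norms on the spaces $\mathbb C^{d_\ell}$ and convex sets $K_\ell\subseteq\mathbb R^{d_\ell}$ containing $0$ such that:

1. each $\phi_\ell$ maps its domain into $K_\ell$, where the domain is $[-1,1]^p$ for $\ell=0$, is $K_{\ell-1}^2$ for $1\le\ell\le L$, and is $K_L$ for $\ell=L+1$;
2. each $\phi_\ell$ extends holomorphically, with norm at most $B$, to the open complex $\rho$-neighborhood of its domain.

Features and pairs carry the maximum norm, and scalar outputs carry the absolute value.

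The widths $d_\ell$ are unrestricted. The class covers perceptron layers with bounded operator norms and any real-analytic activation, with $B$ and $\rho$ independent of width (Appendix A). Unless stated otherwise, $c,C>0$ depend only on $L,p,B,\rho$, and "large" means larger than such a constant.

**Definition 2.2 (Trees and forests).** Let $\mathcal T_0$ be the set of monomials $f^\alpha$ in the $p$ features, including $1$. Let $\mathcal T_\ell$ be the set of formal commutative monomials

$$\tau=f^\alpha[\sigma_1]\cdots[\sigma_j],\qquad j\ge0,\quad\sigma_i\in\mathcal T_{\ell-1}.$$

Thus $\tau$ is a rooted tree of height at most $\ell$ with a monomial at each vertex, and $\mathcal T_{\ell-1}\subseteq\mathcal T_\ell$. Its *size* is $|\tau|=|\alpha|+\sum_i(1+|\sigma_i|)$. Its values are

$$\tau(G,v)=f_v^\alpha\prod_{i=1}^j\sum_uA_{vu}\,\sigma_i(G,u),\qquad\tau(G)=\sum_v\pi_v\,\tau(G,v).$$

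A *forest* in $\mathcal F_\ell$ is a possibly empty product $F=[\sigma_1]\cdots[\sigma_j]$ with $\sigma_i\in\mathcal T_\ell$. Its size is its size as an element of $\mathcal T_{\ell+1}$, and its value is $F(G)=\prod_i\sigma_i(G)$.

We use one list $\tau_1,\tau_2,\dots$ for all depths. Sort each $\mathcal T_\ell$ by size and put its $i$-th element in position $2^\ell(2i-1)$. Build a list of forests $F_1,F_2,\dots$ in the same way. Both lists start with $1$, and their $i$-th entries have size less than $i$.

**Carathéodory reduction.** For an $m\times n$ matrix $M$ and $\mu\in\mathbb R^n_{\ge0}$, there is $\mu'\ge0$ with $M\mu'=M\mu$ that is supported on at most $m$ points of the support of $\mu$. To find it, repeatedly move along a null vector of $m+1$ supported columns until a weight vanishes. This takes $O(nm^3)$ arithmetic operations.

## 3 Graph Subsampling

Our upper bounds rest on a stability theorem and a counting lemma. Omitted proofs are in Appendix B.

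**Theorem 3.1.** There is $\theta=\theta(L,B,\rho)<1$ with the following property. Suppose that graphs $G_i$ and reals $c_i$ satisfy $\sum_ic_iF(G_i)=0$ for every $F\in\mathcal F_L$ of size at most $r$. Then every $h\in\mathcal H_L(B,\rho)$ satisfies

$$\Big\|\sum_ic_ih(G_i)\Big\|\le B\,\theta^r\sum_i|c_i|.$$

*Proof sketch.* Multiply $f$, $A$ and $\pi$ by a complex number $s$. The output stays holomorphic and bounded near $[0,1]$, and its Taylor coefficients at $0$ are combinations of forests. The Schwarz lemma turns a zero of order $r$ at $s=0$ into a bound at $s=1$. ∎

For the lower bounds we also count a subfamily. Let $\mathcal S_0=\mathcal T_0\setminus\{1\}$, and let $\mathcal S_\ell$ consist of the nonempty products $[\sigma_1]\cdots[\sigma_j]$ with $\sigma_i\in\mathcal S_{\ell-1}$.

**Lemma 3.2.** Fix $\ell\ge2$. Each of $\mathcal T_\ell$ and $\mathcal S_\ell$ has $\exp\Theta\big(r/\lambda_{\ell-1}(r)\big)$ elements of size at most $r$.

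If $r=\Theta(\lambda_\ell(k)\log k)$, then $\lambda_{\ell-1}(r)\sim\lambda_\ell(k)$. The lemma therefore has the following consequence.

> $(*)$ Fix $\ell\ge2$ and $a>0$. There is $c=c(\ell,p,a)>0$ such that, for large $k$, the first $\lfloor k^a\rfloor$ entries of the respective lists contain all members of $\mathcal T_\ell$ and of $\mathcal F_{\ell-1}$ of size at most $c\lambda_\ell(k)\log k$.

Given a dataset $G_1,\dots,G_n$, apply Carathéodory reduction to the uniform weights, preserving the averages of $F_1,\dots,F_k$. This gives a probability vector $w$ supported on at most $k$ graphs.

**Theorem 3.3.** For every $L\ge1$, $B$, $\rho$ and large $k$,

$$\sup_{h\in\mathcal H_L(B,\rho)}\Big\|\sum_iw_ih(G_i)-\frac1n\sum_ih(G_i)\Big\|\le k^{-c\lambda_{L+1}(k)}.$$

*Proof.* Apply Theorem 3.1 with $c_i=w_i-1/n$, using $(*)$ with $\ell=L+1$. ∎

**Corollary 3.4.** Suppose that outputs are scalar, there are $q$ classes, and the loss $\mathcal L(\cdot\,;y)$ is real-analytic for each class $y$, as the logistic loss is. Reduce each class separately, keeping at most $qk$ graphs in total. Then a minimizer of the weighted loss over any $\mathcal H\subseteq\mathcal H_L(B,\rho)$ has full loss within $k^{-c\lambda_{L+1}(k)}$ of the optimum over $\mathcal H$. The constants may depend on the loss.

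**Label-agnostic selection.** Corollary 3.4 uses the classes. Removing this dependence takes care when labels are arbitrary. For example, the medoid bound of Jain et al. implicitly needs each graph to share its medoid's label: on copies of one graph with different labels, the medoid objective is zero, but the result of training depends on which copy is kept.

We randomize instead. Give $\mathbb R^n$ the inner product $\langle a,b\rangle=\frac1n\sum_ia_ib_i$. Let $W$ be the span of the vectors $(F_j(G_i))_{i\le n}$ for $j\le k^{1/4}$, and let $u_1,\dots,u_d$ be an orthonormal basis of $W$. Draw $i_1,\dots,i_k$ independently with probabilities

$$q_i=\frac1{dn}\sum_{j\le d}u_j(i)^2.$$

For a scalar GNN and labels $y$, the full and subsampled losses are

$$R(h)=\frac1n\sum_i(h(G_i)-y_i)^2,\qquad R_*(h)=\frac1k\sum_{t\le k}\frac{(h(G_{i_t})-y_{i_t})^2}{nq_{i_t}}.$$

**Theorem 3.5.** Let $L\ge1$, let $k$ be large, and fix any $y\in\mathbb R^n$. With probability at least $0.9$, all scalar $h,\hat h\in\mathcal H_L(B,\rho)$ with $R_*(\hat h)\le R_*(h)$ satisfy

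$$R(\hat h)\le(1+Ck^{-1/4})\,R(h)+k^{-c\lambda_{L+1}(k)}.$$

The guarantee holds for all pairs at once, so it covers architecture search on the subsample as well as training.

**Other architectures.** Give each ordered pair of nodes an attribute $e(u,v)\in[-1,1]^p$, which may record adjacency, equality and node features. A *depth-$D$ model* computes, for $j=D,\dots,0$ and $\mathbf v=(v_1,\dots,v_j)$,

$$t_j(\mathbf v)=\phi_j\Big(\big(e(v_a,v_b)\big)_{a,b\le j},\ \sum_u\pi_ut_{j+1}(\mathbf v,u),\ \Big(\sum_uA_{v_au}t_{j+1}(\mathbf v,u)\Big)_{a\le j}\Big).$$

The sums are omitted when $j=D$, and the output is $t_0$. Analyticity is as in Definition 2.1, with domain $[-1,1]^{pj^2}\times K_{j+1}^{j+1}$ for $\phi_j$ (only the cube when $j=D$).

Unrolling a higher-order GNN of bounded depth gives this form. So does global softmax attention with bounded scores $a_{vu}$, after writing its denominator as $1+\sum_u\pi_u(e^{a_{vu}}-1)$.

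**Theorem 3.6.** With a larger universal list in place of the forests, Theorems 3.3 and 3.5 hold for analytic depth-$D$ models with additive error $k^{-\omega(1)}$. The rate depends only on $D,p,B,\rho$.

## 4 Node Subsampling

We now shrink a single graph $G$. Some reweighting is needed to beat a power law, since $k$ equally weighted nodes cannot accurately represent a feature value of frequency $1/(2k)$.

**Theorem 4.1.** Algorithm 1 uses $O(k(|V|+|E|))$ arithmetic operations and returns a reweighted subgraph $H$ with at most $k$ nodes. For every $L\ge2$, $B$, $\rho$ and large $k$,

$$\sup_{h\in\mathcal H_L(B,\rho)}\|h(G)-h(H)\|\le k^{-c\lambda_L(k)}.$$

If every graph of a dataset is replaced in this way, an $M$-Lipschitz loss changes by at most $Mk^{-c\lambda_L(k)}$, whatever the labels. Combining this with Corollary 3.4, a total of $\epsilon^{-o(1)}$ nodes suffices for training to accuracy $\epsilon$.

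### 4.1 Algorithm

For $\mu\in\mathbb R^V_{\ge0}$, let $\mathrm{Reduce}(\mu,m)$ be the Carathéodory reduction that preserves $\sum_u\mu_u\tau_i(G,u)$ for $i\le m$. These statistics are always computed in the original graph.

> **Algorithm 1: TreeMatch$(G,k)$, for $k\ge16$**
>
> 1. Set $m_j=\lfloor k^{2^{-j-2}}\rfloor$ for $j\ge0$.
> 2. Set $\pi'=\mathrm{Reduce}(\pi,m_0)$, and let $S_0$ be its support.
> 3. For $j=1,2,\dots$, while $m_j\ge2$: set the row $A'_v=\mathrm{Reduce}(A_v,m_j)$ for each $v\in S_{j-1}$. Let $S_j$ be the set of nodes in the supports of these rows that lie in no earlier $S_i$.
> 4. Set the remaining rows to zero, and return $H=(\bigcup_jS_j,A',\pi',f)$.

As in neighbor sampling, $A'$ need not be symmetric.

### 4.2 Tree Counts of the Subgraph

**Lemma 4.2.** Suppose that $m_L\ge2$ and that the first $m_L$ trees of the list include every $\tau\in\mathcal T_L$ of size at most $r$. Then $\tau(H)=\tau(G)$ for all these trees.

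*Proof.* We show by induction on $\ell\le L$ that $\tau(H,v)=\tau(G,v)$ whenever $\tau\in\mathcal T_\ell$, $|\tau|\le r$ and $v\in S_0\cup\dots\cup S_{L-\ell}$. For $\ell=0$ this holds because features are unchanged.

Let $\ell\ge1$, and let $[\sigma]$ be a factor of $\tau$. The row of $v$ was reduced with at least $m_L$ statistics, and its support lies in $S_0\cup\dots\cup S_{L-\ell+1}$. The inductive hypothesis and the reduction give, in turn,

$$\sum_uA'_{vu}\sigma(H,u)=\sum_uA'_{vu}\sigma(G,u)=\sum_uA_{vu}\sigma(G,u).$$

Multiplying over the factors completes the induction. The same two steps, applied to $\pi'$, give $\tau(H)=\tau(G)$. ∎

*Proof of Theorem 4.1.* Since $\tau_1=1$, each reduction preserves total weight, so $H$ is a graph. We have $|S_j|\le m_0\cdots m_j\le\sqrt k$, and each factor is at least $2$. Hence $H$ has at most $2\sqrt k\le k$ nodes.

Computing $\tau_i(G,\cdot)$ costs $O(i(|V|+|E|))$, and all reductions together cost $O(m_0^3(|V|+|E|))$. This gives the running time.

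By $(*)$, Lemma 4.2 applies with $r=\Omega(\lambda_L(k)\log k)$. So $G$ and $H$ agree on all forests in $\mathcal F_L$ of size at most $r$. Apply Theorem 3.1 with coefficients $1$ and $-1$. ∎

For node-level and edge-level tasks, one can instead keep every node and retain symmetry.

**Corollary 4.3.** If $A$ is symmetric, it has a symmetric reweighting with at most $k|V|$ undirected edges such that, for $L\ge2$ and large $k$, every embedding $z_v^{(L)}$ of every GNN in $\mathcal H_L(B,\rho)$ changes by at most $k^{-c\lambda_L(k)}$.

## 5 Lower Bounds

Call a graph *simple* if $\pi$ is uniform and $A$ is the adjacency matrix of a simple undirected graph divided by $|V|$. Since $\mathcal H_L(1,1)\subseteq\mathcal H_L(B,\rho)$, the next theorem matches Theorems 4.1, 3.3 and 3.5, in that order.

**Theorem 5.1.** Let $k$ be large.

1. For $L\ge2$, there is a simple graph $G$ such that, for every graph $H$ with at most $k$ nodes, some scalar $h\in\mathcal H_L(1,1)$ has $|h(G)-h(H)|\ge k^{-C\lambda_L(k)}$.
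2. For $L\ge1$, there is a dataset of simple graphs $G_1,\dots,G_n$ such that, for any graphs $H_1,\dots,H_k$ and reals $w_j$, some scalar $h\in\mathcal H_L(1,1)$ has
$$\Big|\sum_jw_jh(H_j)-\frac1n\sum_ih(G_i)\Big|\ge k^{-C\lambda_{L+1}(k)}.$$
3. On that dataset, consider any randomized procedure that selects $k$ graphs without seeing labels, reads their labels, and predicts all labels. For some labeling by a scalar GNN in $\mathcal H_L(1,1)$, its mean squared error is at least $k^{-C\lambda_{L+1}(k)}$ with probability at least $1/3$.

*Proof sketch.* We build a layered graph whose level $\ell$ carries one orthonormal function for each tree in $\mathcal S_\ell$ of size at most $r$. A node of the next level specifies an independent neighborhood average for each of these functions. An analytic GNN computes all the functions at amplitude $e^{-O(r)}$. When they outnumber the sample, some combination vanishes on it, and its square has large error. ∎

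So synthetic graphs improve on subsamples by at most a constant factor in the exponent, in the worst case. The picture for ReLU is different.

**Theorem 5.2.** Let $\mathcal R$ be the class of scalar $L$-layer GNNs in which each $\phi_\ell$ is a ReLU network with one hidden layer, all widths are at most $C\log k$, weight rows have $\ell_1$ norm at most $4$, and biases lie in $[-2,2]$. For large $k$, there is a dataset such that, for any graphs $H_1,\dots,H_k$ and reals $w_j$,

$$\sup_{h\in\mathcal R}\Big|\sum_jw_jh(H_j)-\frac1n\sum_ih(G_i)\Big|\ge\frac{c}{\sqrt k\,\log^4k}.$$

This class has bounded outputs and $O(\log^2k)$ parameters. Hoeffding's inequality over a net of parameters shows that uniform sampling matches the bound up to logarithmic factors.

## 6 Discussion

We determined the optimal rates of model-agnostic graph and node subsampling for analytic GNNs. They are governed by the number of rooted trees of bounded height, and they are independent of width and graph size.

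The exponents $\lambda_j(k)$ grow very slowly, which Theorem 5.1 shows to be unavoidable. Our constants also deteriorate quickly with the depth, the feature dimension and the norm bounds, so we make no claim about small budgets. The analytic lower bounds use polynomial layers, and a class with one fixed activation might allow a faster rate. It also remains open whether Theorem 4.1 holds for a synthetic graph with symmetric weights, and whether Theorem 3.5 extends to classification losses.

## A Additional Background

Let $\varphi$ be real-analytic on $\mathbb R$. Suppose that each $\phi_\ell$ composes at most $J$ affine maps and coordinatewise applications of $\varphi$, with operator norms and bias norms at most $M$. The norm is $\ell_\infty$, or may be $\ell_2$ if $\varphi(0)=0$.

For each $R$, the function $\varphi$ extends to a complex $\delta_R$-neighborhood of $[-R,R]$ with derivative bounded by some $\Lambda_R$. If $x$ is real, $\|x\|\le R$ and $\|z-x\|<\delta_R$, then the same bounds hold in each coordinate. Hence

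$$\|\varphi(z)-\varphi(x)\|\le\Lambda_R\|z-x\|,\qquad\|\varphi(x)\|\le|\varphi(0)|+\Lambda_RR.$$

Affine maps satisfy bounds of the same kind. Induction over the compositions, with real balls as the sets $K_\ell$, puts the GNN in $\mathcal H_L(B,\rho)$ with $B$ and $\rho$ depending only on $\varphi,J,M,L,p$.

## B Omitted Proofs

### B.1 Omitted proofs from Section 3

**Proof of Theorem 3.1.** For $s\in\mathbb C$, run the network with $sf,sA,s\pi$ in place of $f,A,\pi$. Write $z_v^{(\ell)}(s)$ and $h_s(G)$ for the results.

*Step 1: continuation.* By Cauchy's estimate, each $\phi_\ell$ is $\Lambda$-Lipschitz on the convex $\rho/2$-neighborhood of its domain, where $\Lambda=2B/\rho$. For $t\in[0,1]$, all inputs at $s=t$ lie in the real domains, because each $K_\ell$ is convex and contains $0$.

Let $\delta=\frac\rho4(3\Lambda)^{-L-1}$ and $|s-t|<\delta$. Let $\epsilon_\ell$ be the largest distance between corresponding inputs to $\phi_\ell$ at $s$ and at $t$. Then $\epsilon_0\le\delta$. If $\epsilon_\ell<\rho/2$, then, since $|s|\le2$ and the weights sum to at most $1$,

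$$\epsilon_{\ell+1}\le2\Lambda\epsilon_\ell+B\delta.$$

By induction, $\epsilon_\ell\le(3\Lambda)^\ell\delta\le\rho/4$ for all $\ell\le L+1$. Thus $h_s(G)$ is holomorphic, with norm at most $B$, on $U=\{s:\operatorname{dist}(s,[0,1])<\delta\}$.

*Step 2: Taylor coefficients.* We claim that the coefficient of $s^j$ in $z_v^{(\ell)}(s)$ has the form

$$\sum_{\tau\in\mathcal T_\ell,\ |\tau|=j}a_\tau\,\tau(G,v),$$

where the vectors $a_\tau$ depend only on the network and on $\ell$. For $\ell=0$ this is the Taylor series of $\phi_0(sf_v)$.

Suppose the claim holds for $\ell-1$. Applying $sA$ replaces each $\sigma$ by $[\sigma]$, raising both the size and the power of $s$ by one. So both arguments of $\phi_\ell$ have the claimed form. Their values at $s=0$ do not depend on $G$ or $v$. Expand $\phi_\ell$ at that point. Products of trees are trees and their sizes add, which proves the claim.

The same argument for the readout shows that the coefficient of $s^j$ in $h_s(G)$ is a fixed combination of the values $F(G)$ with $F\in\mathcal F_L$ and $|F|=j$.

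*Step 3: the Schwarz lemma.* The function $\Psi(s)=\sum_ic_ih_s(G_i)$ has norm at most $B\sum_i|c_i|$ on $U$. By Step 2 it vanishes at $0$ to order greater than $r$. Let $\psi$ map the convex domain $U$ conformally onto the unit disk, with $\psi(0)=0$. Apply the Schwarz lemma to $\Psi\circ\psi^{-1}$, composed with any linear functional of norm one. This gives

$$\|\Psi(1)\|\le|\psi(1)|^r\,B\sum_i|c_i|.$$

Take $\theta=|\psi(1)|$. ∎

**Proof of Lemma 3.2.** Since $\mathcal S_\ell\subseteq\mathcal T_\ell$, it suffices to bound $\mathcal T_\ell$ from above and $\mathcal S_\ell$ from below.

*Upper bound.* For later use, allow a fixed number $q$ of kinds of bracket. Definition 2.2 has $q=1$. Put $Z_\ell(t)=\sum_{\tau\in\mathcal T_\ell}e^{-t|\tau|}$. Then $Z_0(t)=(1-e^{-t})^{-p}\le(1+1/t)^p$. Trees are monomials in features and brackets, so

$$\log Z_\ell(t)=\log Z_0(t)-q\sum_{\sigma\in\mathcal T_{\ell-1}}\log\big(1-e^{-t(1+|\sigma|)}\big)=\log Z_0(t)+q\sum_{j\ge1}\frac{e^{-jt}}jZ_{\ell-1}(jt).$$

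Let $0<t\le1$, and note that $\sum_je^{-jt}/j\le1/t$. Using $Z_0(jt)\le2^p(1+(jt)^{-p})$, we get $\log Z_1(t)=O(t^{-p})$. For $\ell\ge2$, monotonicity gives $\log Z_\ell(t)\le(p+qZ_{\ell-1}(t))/t$. By induction,

$$Z_\ell(t)\le\exp^{(\ell)}(C_\ell t^{-p})\qquad(\ell\ge1),\tag{1}$$

where $\exp^{(\ell)}$ is the $\ell$-fold exponential.

There are at most $e^{tr}Z_\ell(t)$ trees of size at most $r$. Choose $t$ so that $C_\ell t^{-p}=\log^{(\ell-1)}\sqrt r$. The logarithm of the count is then at most $tr+\sqrt r=O(r/\lambda_{\ell-1}(r))$.

*Lower bound.* Let $n_\ell(r)$ count the elements of $\mathcal S_\ell$ of size at most $r$. For an integer $w\ge1$, we have $n_0(w)\ge w^p/p!$. Choosing a multiset of $j=\lfloor r/(w+1)\rfloor\ge1$ subtrees of size at most $w$ gives

$$n_\ell(r)\ge\big(n_{\ell-1}(w)/j\big)^j.$$

For $\ell=1$, take $w=\lceil Cr^{1/(p+1)}\rceil$ with $C$ large enough that $n_0(w)\ge ej$. This gives $\log n_1(r)=\Omega(r^{p/(p+1)})$.

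For $\ell\ge2$, take $w=\lceil C\lambda_{\ell-1}(r)\log r\rceil$. For large $C$ we have $n_{\ell-1}(w)\ge r^2$. When $\ell=2$, this follows from the bound on $n_1$. When $\ell\ge3$, it follows by induction, since $\lambda_{\ell-2}(w)\sim\lambda_{\ell-1}(r)$. Therefore $\log n_\ell(r)\ge j\log r=\Omega(r/\lambda_{\ell-1}(r))$. ∎

**Proof of Corollary 3.4.** Each $\mathcal L(\cdot\,;y)$ has a bounded holomorphic extension near $[-B,B]$. The readout is $\Lambda$-Lipschitz near its domain. So $G\mapsto\mathcal L(h(G);y)$ belongs to $\mathcal H_L(B',\rho')$, with $B'$ and $\rho'$ independent of $h$.

Apply Theorem 3.3 within each class, and weight the classes by their frequencies. The weighted and full losses then differ uniformly by at most $k^{-c\lambda_{L+1}(k)}$. A minimizer of one is optimal for the other up to twice this amount. Decreasing $c$ absorbs the factor $2$. ∎

**Proof of Theorem 3.5.** Identify $h$ with the vector $(h(G_i))_i$. By duality, its $\ell_\infty$ distance from $W$ equals

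$$\max\Big\{\sum_ic_ih(G_i):\ c\perp W,\ \sum_i|c_i|\le1\Big\}.$$

By Theorem 3.1 and $(*)$, this is at most $\delta=k^{-c\lambda_{L+1}(k)}$.

Since $\mathbf 1\in W$, all $q_i$ are positive. The form $\langle a,b\rangle_*=\frac1k\sum_ta_{i_t}b_{i_t}/(nq_{i_t})$ is unbiased for $\langle a,b\rangle$. For every fixed $b$,

$$\sum_{j\le d}\operatorname{Var}\langle u_j,b\rangle_*\le\frac1k\sum_i\frac{b_i^2\sum_ju_j(i)^2}{n^2q_i}=\frac dk\|b\|^2.$$

Write $y=y_0+y_1$ with $y_0\in W$ and $y_1\perp W$. Put $u_{d+1}=y_1/\|y_1\|$, or $u_{d+1}=0$ if $y_1=0$. Consider the $d\times(d+1)$ matrix with entries $\langle u_j,u_{j'}\rangle_*-\langle u_j,u_{j'}\rangle$. Its expected squared Frobenius norm is at most $d(d+1)/k\le2k^{-1/2}$.

By Markov's inequality, with probability at least $0.9$, this matrix has norm at most $\gamma=7k^{-1/4}$ and also $\|y_1\|_*^2\le20\|y_1\|^2$. Assume both, and set $c_0=\|y_1\|_*^2-\|y_1\|^2$.

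For $g\in W$ and $a=g-y_0$,

$$\big|\|g-y\|_*^2-\|g-y\|^2-c_0\big|\le\gamma\|a\|^2+2\gamma\|a\|\|y_1\|\le2\gamma\|g-y\|^2.$$

In particular, for large $k$, we have $\|g-y\|_*^2\le21\|g-y\|^2$. We also have $\|\mathbf 1\|_*^2\le2$.

Given $h$, choose $g\in W$ with $\|h-g\|_\infty\le\delta$. Replacing $g$ by $h$ changes either squared distance to $y$ by at most

$$O(\delta\|g-y\|+\delta^2)\le\gamma\|g-y\|^2+O(\delta^2/\gamma).$$

Since $\|g-y\|^2\le2R(h)+2\delta^2$, every $h$ satisfies

$$|R_*(h)-R(h)-c_0|\le8\gamma R(h)+O(\delta^2/\gamma).$$

Thus $R_*(\hat h)\le R_*(h)$ implies $(1-8\gamma)R(\hat h)\le(1+8\gamma)R(h)+O(\delta^2/\gamma)$. The factor $1/\gamma$ is absorbed because $\lambda_{L+1}(k)\to\infty$. ∎

**Proof of Theorem 3.6.** Multiply $e$, $A$ and $\pi$ by $s$. Steps 1 and 3 of the proof of Theorem 3.1 apply unchanged.

In Step 2, the coefficients of $t_j(\mathbf v)$ are combinations of monomials in two types of variable. There are at most $pD^2$ attribute coordinates. There are also brackets around monomials of level $j+1$, with one kind of bracket for each of the at most $D$ sums.

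The upper bound in Lemma 3.2, with $pD^2$ features and $q=D$, shows that level $0$ has $e^{o(r)}$ monomials of size at most $r$. Interleave these lists over $D$ as in Section 2. For fixed $D$, the first $k^{1/4}$ entries then cover all sizes up to some $r=\omega(\log k)$. The proofs of Theorems 3.3 and 3.5 now apply with $\theta^r=k^{-\omega(1)}$. ∎

### B.2 Omitted proofs from Section 4

**Proof of Corollary 4.3.** Use one variable for each undirected edge. Apply Carathéodory reduction to preserve the $k|V|$ quantities $\sum_uA_{vu}\tau_i(G,u)$ with $v\in V$ and $i\le k$. Row sums are preserved because $\tau_1=1$.

By $(*)$ and induction on height, $\tau(G,v)$ is preserved for all $v$ and all $\tau\in\mathcal T_L$ of size at most $c\lambda_L(k)\log k$. Apply Theorem 3.1 with $\pi$ concentrated at $v$ and the identity as readout. This readout is admissible after intersecting $K_L$ with the ball of radius $B$ and replacing $B$ by $B+1$. ∎

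### B.3 Omitted proofs from Section 5

**Proof of Theorem 5.1.** Fix a large integer $r$. For $0\le\ell\le L+1$, let $I_\ell=\{\tau\in\mathcal S_\ell:|\tau|\le r\}$. By (1), there is $\zeta\in(0,1)$, depending only on $L$ and $p$, with

$$\sum_{\tau\in\mathcal T_{L+1}\setminus\{1\}}\zeta^{|\tau|}\le1.\tag{2}$$

*Step 1: orthonormal functions.* Let $T_j$ be the Chebyshev polynomials, and let $\mathcal C$ be the set of zeros of $T_{2r+1}$. This set is symmetric and contains $0$. The even polynomials $Q_0=1$ and $Q_j=\sqrt2\,T_{2j}$, for $1\le j\le r$, are orthonormal under the uniform measure on $\mathcal C$. They satisfy $|Q_j|\le2^j$ on $\mathcal C$. For complex $z$ with $|z|\le R$ and $R\ge1$, they satisfy $|Q_j(z)|\le(4R)^{2j}$.

Let $J_0$ be the set of the $p$ feature variables, each of size $1$, and let $J_\ell=I_{\ell-1}$ for $\ell\ge1$. Each $\tau\in I_\ell$ is a monomial with exponents $(n_\sigma)_{\sigma\in J_\ell}$. Define

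$$\Omega_\ell=\mathcal C^{J_\ell},\qquad e_\tau(x)=\prod_{\sigma\in J_\ell}Q_{n_\sigma}(x_\sigma).$$

Under the uniform measure on $\Omega_\ell$, the functions $e_\tau$ with $\tau\in I_\ell$ are orthonormal and have mean zero. They are even in $x$ and bounded by $2^{|\tau|}$.

For $x\in\Omega_\ell$ and $y\in\Omega_{\ell-1}$, put

$$W_\ell(x,y)=1+\sum_{\sigma\in I_{\ell-1}}(\zeta/2)^{|\sigma|}x_\sigma e_\sigma(y).$$

This lies in $[0,2]$ by (2). For every even function $g$,

$$\mathbb E_yW_\ell(x,y)=1,\qquad\mathbb E_y[W_\ell(x,y)e_\sigma(y)]=(\zeta/2)^{|\sigma|}x_\sigma,\qquad\mathbb E_x[W_\ell(x,y)g(x)]=\mathbb Eg.\tag{3}$$

*Step 2: the graphs.* Let $\kappa=1/(2L+2)$. For each $\xi\in\Omega_{L+1}$, define $G_\xi$ on the disjoint union of the levels $\Omega_0,\dots,\Omega_L$ as follows.

- A node $x\in\Omega_0$ has feature $x$. All other features are $0$.
- On a level $\ell<L$, set $\pi_x=2\kappa/|\Omega_\ell|$. On level $L$, set $\pi_x=2\kappa W_{L+1}(\xi,x)/|\Omega_L|$.
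- For $x\in\Omega_\ell$ and $y\in\Omega_{\ell-1}$, set $w(x,y)=w(y,x)=W_\ell(x,y)/2$. Set $w=0$ on all other pairs, and let $A_{uv}=w(u,v)\pi_v$.

The density $W_{L+1}(\xi,\cdot)$ is even. So by (3), each row of $A$ puts total weight exactly $\kappa$ on each adjacent level.

*Step 3: the network.* Use Euclidean norms, and take each $K_\ell$ to be the unit ball. For $0\le\ell\le L+1$ we construct an affine map $X_\ell$, from the input space of $\phi_\ell$ to $\mathbb C^{J_\ell}$, with two properties.

- **(a)** For $\ell\le L$, it sends the input at each node $x\in\Omega_\ell$ to $x$. For $\ell=L+1$, it sends the pooled vector of $G_\xi$ to $\xi$.
- **(b)** On the $1$-neighborhood of the domain, its $\sigma$-coordinate has modulus at most $M_\ell^{|\sigma|}$, where $M_\ell\ge1$ depends only on $L$ and $p$.

Given $X_\ell$, put

$$\beta_\ell=\frac{\zeta}{(4M_\ell)^2},\qquad\phi_\ell=\big(\beta_\ell^{|\tau|}\,e_\tau\circ X_\ell\big)_{\tau\in I_\ell}.$$

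By (b), $|e_\tau\circ X_\ell|\le(4M_\ell)^{2|\tau|}$. So by (2), $\phi_\ell$ has $\ell_1$ norm at most $1$ on the neighborhood, and it is admissible for $\mathcal H_L(1,1)$.

Take $X_0$ to be the identity and $M_0=2$. By induction and the equal row weights from Step 2, $z^{(\ell)}$ is constant on each level above $\ell$. Moreover, no node embedding depends on $\xi$. Indeed, $\xi$ affects only the weights of messages sent from level $L$. These messages are constant on that level in rounds $1,\dots,L$, and their total weight is always $\kappa$.

Let $1\le\ell\le L$ and $x\in\Omega_\ell$. By (3), the sum of the two arguments of $\phi_\ell$ at $x$ has $\sigma$-coordinate

$$b_\sigma+\kappa\,(\zeta\beta_{\ell-1}/2)^{|\sigma|}\,x_\sigma.$$

Here $b$ collects the node's own state and the message from the level above, if there is one. It is independent of $x$ and $\xi$, and $|b_\sigma|\le2$. Define $X_\ell$ by adding the two arguments, subtracting $b$, and dividing by the displayed coefficients. On the $1$-neighborhood, each coordinate of each argument has modulus less than $2$. So (a) and (b) hold with $M_\ell=12/(\kappa\zeta\beta_{\ell-1})$.

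Similarly, the pooled vector has $\sigma$-coordinate $b_\sigma+2\kappa(\zeta\beta_L/2)^{|\sigma|}\xi_\sigma$. Now $b$ comes from the levels below $L$, is independent of $\xi$, and has $|b_\sigma|\le1$. This defines $X_{L+1}$, with the same formula for $M_{L+1}$.

*Step 4: test networks.* For $\omega\in\mathbb R^{I_\ell}$, let

$$g_{\ell,\omega}=\beta_\ell^{\,r}\sum_{\tau\in I_\ell}\omega_\tau\,e_\tau\circ X_\ell.$$

This is linear in $\omega$. For unit $\omega$, it has modulus at most $1$ on the neighborhood.

Let $h^{\mathrm{node}}_\omega$ use $\phi_0,\dots,\phi_{L-1}$, then the layer $g_{L,\omega}^2$, then the readout $a\mapsto a/2$. Let $h_\omega$ use $\phi_0,\dots,\phi_L$ and the readout $g_{L+1,\omega}$. For unit $\omega$, the networks $h^{\mathrm{node}}_\omega$, $h_\omega$ and $h_\omega^2$ all belong to $\mathcal H_L(1,1)$. Orthonormality gives

$$h^{\mathrm{node}}_\omega(G_0)\ge\kappa\beta_L^{2r},\qquad\mathbb E_\xi\,h_\omega(G_\xi)^2=\beta_{L+1}^{2r},\tag{4}$$

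where $G_0$ is the graph with $\xi=0$.

*Step 5: simple graphs.* Replace each $G_\xi$ by a random simple graph. Draw $N$ nodes independently from $\pi$, keep their features, and join each pair independently with probability $w$.

Each tree value is an average over maps from the tree to these nodes. All but an $O(1/N)$ fraction of the maps are injective, and maps with disjoint images contribute independently. So each tree value has mean $\tau(G_\xi)+O(1/N)$ and variance $O(1/N)$.

Our layers are polynomials. The test outputs are therefore polynomials in $\omega$ and finitely many tree values, and they converge in probability, uniformly over unit $\omega$. For large $N$, fix simple graphs for which both quantities in (4) are at least half the stated values, for every unit $\omega$.

*Step 6: conclusion.* Use $\ell=L$ for part 1 and $\ell=L+1$ for parts 2 and 3. By Lemma 3.2, some $r=O(\lambda_\ell(k)\log k)$ gives $|I_\ell|\ge k^2$. Then $\beta_\ell^{2r}=k^{-O(\lambda_\ell(k))}$.

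For part 1, the inputs to layer $L$ at the nodes of $H$ do not depend on $\omega$. There are fewer than $|I_L|$ of them, so $g_{L,\omega}$ vanishes on all of them for some unit $\omega$. Then $h^{\mathrm{node}}_\omega(H)=0$, while $h^{\mathrm{node}}_\omega(G_0)\ge\kappa\beta_L^{2r}/2$.

For part 2, take the dataset $(G_\xi)_\xi$. Choose a unit $\omega$ with $h_\omega(H_j)=0$ for all $j$. The network $h_\omega^2$ has error at least $\beta_{L+1}^{2r}/2$.

For part 3, label the dataset by $h_\omega$ for a uniformly random unit vector $\omega$, and condition on the randomness of the procedure. The observed labels depend only on $P\omega$, for an orthogonal projection $P$ of rank at most $k$. The reflection $\omega'=2P\omega-\omega$ has the same distribution and gives the same observations.

Since $\mathbb E|P\omega|^2\le1/k$, we have $|P\omega|^2\le1/2$ with probability at least $1-2/k$. In that case $|\omega-\omega'|^2\ge2$, so the two labelings are at root-mean-square distance at least $\beta_{L+1}^r$. The common prediction has mean squared error at least $\beta_{L+1}^{2r}/4$ on one of them. This error therefore occurs with probability at least $(1-2/k)/2\ge1/3$. Averaging yields a fixed $\omega$ with the same property. ∎

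**Proof of Theorem 5.2.** We use only the first feature coordinate. Let $m=\lceil\log_2(18k)\rceil$. For each $x\in\{0,1,2\}^m$, the dataset contains an edgeless graph on $3m$ nodes. It has $x_j$ nodes with feature $j/m$ for each $j\le m$, and its other features are $0$.

The encoder computes the $m$ hat functions

$$\Big(f-\frac{j-1}m\Big)_+-2\Big(f-\frac jm\Big)_++\Big(f-\frac{j+1}m\Big)_+,$$

and each message-passing layer returns the node's own state. On the graph indexed by $x$, the pooled vector is $a=x/(3m^2)$. On every graph, $a\ge0$ and $\sum_ja_j\le1/m$.

For $\nu\in\{-1,0,1\}^m$, put $t=\sum_j\nu_ja_j/m\in[-m^{-2},m^{-2}]$ and $\chi_\nu(a)=\exp(2\pi\mathrm i\,m^3t)$. The dataset average of $\chi_\nu$ is $1$ if $\nu=0$, and $0$ otherwise.

Taylor's formula at $t=-m^{-2}$, with integral remainder, writes $\chi_\nu$ as a combination of the constant $1$ and the neurons $(t-b)_+$ with $|b|\le m^{-2}$. The total absolute weight is $O(m^4)$, and each of these functions is an admissible readout. So if every network in $\mathcal R$ has error at most $\epsilon$, then every $\chi_\nu$ has error at most $\delta=O(m^4\epsilon)$.

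Let $a^{(j)}$ be the pooled vector of $H_j$, and let $N=2^m$. The matrix

$$M_{\nu\nu'}=\sum_{j\le k}w_j\,\chi_{\nu-\nu'}(a^{(j)}),\qquad\nu,\nu'\in\{0,1\}^m,$$

is Hermitian, has rank at most $k$, and is entrywise within $\delta$ of the identity. If $\delta\le1/2$, the Cauchy–Schwarz inequality for its eigenvalues gives

$$k\ge\frac{(\operatorname{tr}M)^2}{\|M\|_F^2}\ge\frac{(N/2)^2}{9N/4+N^2\delta^2}=\frac1{9/N+4\delta^2}.$$

Since $N\ge18k$, we obtain $\delta\ge(8k)^{-1/2}$. This also holds if $\delta>1/2$. Hence $\epsilon=\Omega(k^{-1/2}m^{-4})$. ∎
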